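\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pol}{\mathrm{pol}}

\title{The CRP-Tree likelihood: A sharp computational threshold\\ and an optimal test of phylogenetic association}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tests of association between a binary trait and a phylogeny usually rest on a summary statistic. The CRP-Tree model offers a likelihood instead, with one parameter $\alpha$ for the preference of lineages to attach to their own type. This likelihood is a sum over exponentially many unobserved planar trees, which has prevented its use. We determine when it can be approximated. If $1<\alpha<1+\sqrt2$, it has a fully polynomial randomized approximation scheme on every tree, and the hidden planar tree can be sampled exactly. If $\alpha>1+\sqrt2$ is rational, it is NP-hard to approximate on trees with $N$ tips even within a factor $\exp(N^\delta)$, for some $\delta>0$. The transition occurs at a Kesten--Stigum threshold. Hard trees are rare: for every $\alpha$, our sampler takes expected time $O(N^2)$ on data from the model. We deduce a permutation test, also running in time $O(N^2)$, whose power against a given $\alpha$ is within any prescribed tolerance of the Neyman--Pearson optimum at every sample size.
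\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:1}

Suppose that each tip of a phylogeny carries one of two labels, such as the host species from which a virus was sampled. The trait shows \textbf{phylogenetic association} if related tips share their label more often than chance would explain. To test for it, we must decide which labelings of a tree count as the most extreme. The usual choices are the parsimony score \citep{Fitch} and the association index \citep{Wang}, calibrated by permuting labels and possibly combined over a posterior sample of trees \citep{Parker}. Change point methods are another option \citep{Behr}.

\citet{Zhang} introduced a generative model for this problem, the CRP-Tree. Lineages are added one at a time, and each is $\alpha$ times as likely to attach to a given lineage of its own type as to one of the other type. The Neyman--Pearson lemma then says that labelings should be ordered by their likelihood. However, the likelihood is explicit only for a planar tree, which records the new lineage at each split, and this information is not observed. Zhang et al.\ name this as the obstacle to a likelihood ratio test. They use the expected number $\mu$ of same-type attachments instead, and study its power by simulation.

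The pruning algorithm \citep{Felsenstein} does not remove the obstacle, because each attachment probability depends on the types of all lineages present. Similar couplings occur in the structured coalescent, where they are often approximated by treating lineages as independent \citep{DeMaio,Muller}, and in general phylodynamic models, where sequential Monte Carlo is used \citep{King}. \citet{Mathews} bound the cost of importance sampling for a different coupling, between the sites of a sequence. We know of no earlier approximation guarantee or hardness result for the CRP-Tree likelihood.

In this article we locate the boundary of tractability, and we show that it does not prevent optimal testing. Put $\alpha_c=1+\sqrt2$.
\begin{enumerate}
\item For $1<\alpha<\alpha_c$, the likelihood of every tree can be approximated to any relative accuracy in polynomial time (Theorem~\ref{thm:easy}). For rational $\alpha>\alpha_c$, even a very crude approximation is NP-hard (Theorem~\ref{thm:hard}). This classifies every rational $\alpha>1$.
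\item For every $\alpha>1$, a tree drawn from the model can be handled in expected quadratic time (Theorem~\ref{thm:typical}).
\item For every $\alpha>1$, a quadratic-time permutation test comes within a prescribed tolerance of the power of every permutation test (Theorem~\ref{thm:test}). The competitors include permutation tests based on $\mu$, parsimony and the association index.
\end{enumerate}

The value $\alpha_c$ solves $2\lambda^2=1$ with $\lambda=\alpha/(\alpha+1)$. This is the Kesten--Stigum condition \citep{KS}, familiar from the statistical theory of reconstructing ancestral states and phylogenies \citep{EKPS,Mossel}. In approximate counting on bounded-degree graphs, worst-case transitions occur at the uniqueness threshold \citep{Weitz,Sly,SlySun}, while the Kesten--Stigum threshold appears for random instances \citep{Bencs}. Here it governs the worst case. The analogue of the uniqueness condition, $2\lambda<1$, fails for every $\alpha>1$.

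We build on two earlier ideas. \citet{KLR} sample Ising models with a negative semidefinite interaction by rejection from a tilted measure, which they choose by a fixed point equation and analyze with Jensen's inequality. We follow that plan, but we need an exact convex representation of our likelihood and a variance bound that holds up to $\alpha_c$. The hardness proof encodes \textsc{Max-Cut} with gadgets that have two phases, as in \citet{Sly} and \citet{GKK}. In our setting no interaction can be chosen freely, so both the phases and the graph have to be produced by the ranking of the internal nodes.

Section~\ref{sec:2} recalls the model. Section~\ref{sec:3} gives the convex representation and the sampler. Section~\ref{sec:4} proves both sides of the threshold. Section~\ref{sec:5} treats typical data and testing, and Section~\ref{sec:6} lists remaining questions. Two calculations are deferred to the Appendix.

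\section{Preliminaries}\label{sec:2}

A \textbf{ranked partially labeled tree} $T$ is a rooted binary tree with $N$ tips, of which $B$ are blue ($+1$) and $N-B$ are red ($-1$), where $0<B<N$. Its internal nodes are listed as $v_1,\dots,v_{N-1}$, each after its parent. \textbf{Level} $k$ is the set $\mathcal L_k$ of the $k$ leaves present once $v_1,\dots,v_{k-1}$ have been split. A \textbf{planar version} of $T$ distinguishes left and right children. For $\alpha\ge1$ we write
\[
\theta=\frac{\alpha-1}{\alpha+1},\qquad \lambda=\frac{1+\theta}{2}=\frac{\alpha}{\alpha+1}.
\]

The \textbf{CRP-Tree model} of \citet{Zhang} draws a uniform arrangement $C_1,\dots,C_N$ of the $B$ blue and $N-B$ red colors, and starts with one leaf of color $C_1$. At step $k=1,\dots,N-1$ it selects a leaf, with weight $\alpha$ for leaves of color $C_{k+1}$ and weight $1$ for the others. This leaf becomes $v_k$. Its right child keeps its color and its left child receives $C_{k+1}$. Finally, the planarity and the internal colors are discarded. We denote the law of the resulting $T$ by $\PP_\alpha$.

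If $m_k=C_1+\dots+C_k$, a given leaf of color $s$ is selected at step $k$ with probability
\begin{equation}\label{eq:step}
\frac{1+\theta sC_{k+1}}{k+\theta C_{k+1}m_k}.
\end{equation}
Under the null hypothesis $\alpha=1$ all planar trees are equally likely. Thus the tip colors are uniformly permuted given the ranked shape, and
\[
\PP_1(T)=\frac{2^{N-1-C_S(T)}}{(N-1)!\binom NB},
\]
where $C_S(T)$ counts the cherries with two equal colors \citep{Zhang}. Computing the likelihood is therefore the same as computing the ratio $\Lambda(T)=\PP_\alpha(T)/\PP_1(T)$. From now on $\alpha>1$.

A \textbf{coloring} $\sigma$ of $T$ extends the tip colors to all nodes so that each internal node agrees with at least one child. It determines $m_k=\sum_{u\in\mathcal L_k}\sigma_u$ and $C_{k+1}=m_{k+1}-m_k$. Let $\phi(\sigma)=(2\alpha)^{e(\sigma)}$, where $e(\sigma)$ counts the internal nodes whose two children agree. Then
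\begin{equation}\label{eq:sum}
\Lambda(T)=\Big(\frac{1-\theta}{2}\Big)^{N-1}\sum_\sigma\phi(\sigma)\prod_{k=1}^{N-1}\Big(1+\frac{\theta C_{k+1}m_k}{k}\Big)^{-1}.
\end{equation}
To see this, average the planar likelihood ratio given by \eqref{eq:step} over the $2^{N-1}$ choices of a right child at each node, and group the choices by coloring. A node with unequal children allows one choice, with numerator $1-\theta$. A node with equal children allows two, with total $2(1+\theta)=2\alpha(1-\theta)$. The terms of \eqref{eq:sum} are proportional to $\PP_\alpha(\sigma\mid T)$. Given $\sigma$, the planar tree is obtained by a fair coin toss at each node with equal children.

An \textbf{$\varepsilon$-approximation}, for $0<\varepsilon<1$, is a random number that lies within a factor $e^{\pm\varepsilon}$ of $\Lambda(T)$ with probability at least $3/4$. Running times of algorithms count real operations, including $\exp$, $\log$ and $\log\Gamma$. All logarithms that occur have polynomial size, so for rational $\alpha$ polynomially many bits make the rounding errors exponentially small. NP-hardness is meant in the usual Turing model. Outside Section~\ref{sec:hard}, implied constants depend only on an upper bound for $\alpha$.

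\section{A convex representation of the likelihood}\label{sec:3}

The product in \eqref{eq:sum} couples all lineages. We show that it is exactly a sum of convex penalties, one for each level. Let $F(z,m)=\log\Gamma(\frac{z+m}2)+\log\Gamma(\frac{z-m}2)$. For $k\ge2$ and real $|m|\le k$, define
\[
\widetilde V_k(m)=F\Big(\frac{k-1}{\theta}+1,m\Big)-F\Big(\frac k\theta,m\Big),\qquad V_k(m)=\widetilde V_k(m)-\widetilde V_k(0).
\]
Sums over levels run over $2\le k\le N-1$ unless stated otherwise.

\begin{lemma}\label{lem:convex}
(a) For all arrangements $C$ with $B$ blue entries, the difference
\[
\sum_{k=1}^{N-1}\log\Big(1+\frac{\theta C_{k+1}m_k}k\Big)-\sum_kV_k(m_k)
\]
has the same explicit value. Hence, for an explicit $\kappa=\kappa(N,B,\alpha)$,
\begin{equation}\label{eq:gibbs}
\Lambda(T)=\kappa\sum_\sigma\phi(\sigma)\exp\Big(-\sum_kV_k(m_k)\Big).
\end{equation}
(b) The function $V_k$ is even, and $V_k''$ lies between two positive constant multiples of $\theta/k^2$. Moreover,
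\[
V_k'(m)=\frac{\theta(1-\theta)m}{k^2-\theta^2m^2}+O\Big(\frac{\theta|m|}{k^3}\Big),\qquad
V_k(m)=\frac{\theta(1-\theta)m^2}{2k^2}\Big(1+O\Big(\frac1k+\frac{m^2}{k^2}\Big)\Big).
\]
\end{lemma}
\begin{proof}
For $c=\pm1$, the identity $\Gamma(x+1)=x\Gamma(x)$ gives
\[
\log\Big(1+\frac{\theta cm}{k}\Big)=F\Big(\frac k\theta+1,m+c\Big)-F\Big(\frac k\theta,m\Big)+\log\frac{2\theta}{k}.
\]
Sum this with $c=C_{k+1}$ and $m=m_k$. The terms in $m_k$ combine to $\widetilde V_k(m_k)$ for $2\le k\le N-1$. The remaining terms are constant, since $m_N=2B-N$, $m_1=\pm1$ and $F$ is even in $m$. This proves (a). Part (b) is proved in Appendix~\ref{app:convex}.
\end{proof}

We now replace each penalty by a line lying below it. For a vector of slopes $h=(h_k)$, let
\[
Z(h)=\sum_\sigma\phi(\sigma)e^{-\sum_kh_km_k},\qquad \QQ_h(\sigma)=\frac{\phi(\sigma)e^{-\sum_kh_km_k}}{Z(h)}.
\]
The exponent is a linear function of the node colors, so $\QQ_h$ is Markov on the tree. Pruning computes $Z(h)$, all the means $\E_{\QQ_h}[m_k]$, or a draw from $\QQ_h$, in $O(N)$ operations. Define
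\[
V_k^*(t)=\max_{m\in\{-k,-k+2,\dots,k\}}\big(tm-V_k(m)\big),\qquad D_k(m)=V_k(m)-h_km+V_k^*(h_k),
\]
and put $W(\sigma)=\exp(-\sum_kD_k(m_k))\in(0,1]$. The $V_k$ and $V_k^*(h_k)$ can be tabulated in $O(N^2)$ operations. By \eqref{eq:gibbs},
\begin{equation}\label{eq:envelope}
\Lambda=\overline\Lambda_h\,A_h,\qquad\text{where}\quad \overline\Lambda_h=\kappa Z(h)e^{\sum_kV_k^*(h_k)}\quad\text{and}\quad A_h=\E_{\QQ_h}[W].
\end{equation}
A \textbf{trial} draws $\sigma$ from $\QQ_h$ and accepts it with probability $W(\sigma)$. It costs $O(N)$ operations.

\begin{proposition}\label{prop:sampler}
An accepted coloring has law $\PP_\alpha(\sigma\mid T)$ and requires $1/A_h$ trials on average. An $\varepsilon$-approximation requires $O(\varepsilon^{-2}/A_h)$ trials on average.
\end{proposition}
\begin{proof}
The product $\QQ_h(\sigma)W(\sigma)$ is proportional to the summand of \eqref{eq:gibbs}, which gives the first claim. For the second, let $n$ be the number of trials until $r=\lceil16/\varepsilon^2\rceil$ acceptances. Then $nA_h/r$ has mean $1$ and variance at most $1/r$. By Chebyshev's inequality, $\overline\Lambda_h\,r/n$ is an $\varepsilon$-approximation.
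\end{proof}

\section{The computational threshold}\label{sec:4}

\subsection{Polynomial time below $1+\sqrt2$}

Since $V_k''=O(k^{-2})$, the sampler will be efficient if $m_k$ has variance $O(k)$ under $\QQ_h$. We prove this for every tree and every $h$. In this subsection $\alpha<\alpha_c$, so that
\[
\eta=\frac12\min\Big\{\frac1{2\alpha^2},\,1-2\lambda^2\Big\}>0.
\]

\begin{lemma}\label{lem:influence}
For $X,Y>0$, let
\[
a_1=1-\frac{Y}{2\alpha XY+X+Y}-\frac{X}{2\alpha+X+Y},
\]
and define $a_2$ by exchanging $X$ and $Y$. Then $0<a_i<1$, and for all real $I_1,I_2$,
\begin{equation}\label{eq:contract}
(a_1I_1+a_2I_2)^2\le\sum_{i=1}^2\big(1-\eta(1-a_i)\big)I_i^2.
\end{equation}
\end{lemma}
\begin{proof}
Put $s=X+Y$, $w=X/s$, $p=s/(2\alpha XY+s)$, $q=s/(2\alpha+s)$ and $\zeta=1-p-q$. Then $1-a_1=(1-w)p+wq$ and $1-a_2=wp+(1-w)q$. Hence $0<a_i<1$, and
\[
a_1+a_2=1+\zeta,\qquad a_1-a_2=(2w-1)(p-q).
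\]
We claim that
\begin{equation}\label{eq:mix}
(1-\eta)(a_1^2+a_2^2)+\eta(a_1+a_2)\le1.
\end{equation}
This is clear if $\zeta\le0$, so suppose $\zeta>0$. We have
\[
4\alpha^2w(1-w)=\frac{(1-p)(1-q)}{pq}=1+\frac{\zeta}{pq}\ge\Big(\frac{1+\zeta}{1-\zeta}\Big)^2,
\]
because $4pq\le(1-\zeta)^2$. The left side is at most $\alpha^2$, so $\zeta\le\theta$. Using $(2w-1)^2=1-4w(1-w)$ and $|p-q|\le1-\zeta$, we also get $(a_1-a_2)^2\le(1-\zeta)^2-\alpha^{-2}(1+\zeta)^2$. Therefore
\[
2(a_1^2+a_2^2)\le(1-\alpha^{-2})(1+\zeta)^2+(1-\zeta)^2.
\]
The right side is convex in $\zeta$. It equals $2-\alpha^{-2}$ at $\zeta=0$ and $4\lambda^2$ at $\zeta=\theta$. Thus $a_1^2+a_2^2\le1-2\eta$, and \eqref{eq:mix} follows since $a_1+a_2\le2$.

By convexity of $1/x$, we have $a^2/(1-\eta+\eta a)\le(1-\eta)a^2+\eta a$ for $a>0$. So \eqref{eq:mix} gives $\sum_ia_i^2/(1-\eta(1-a_i))\le1$, and the Cauchy--Schwarz inequality gives \eqref{eq:contract}.
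\end{proof}

\begin{lemma}\label{lem:variance}
For every $T$, $h$ and $k$, we have $\Var_{\QQ_h}(m_k)\le8k/\eta$.
\end{lemma}
\begin{proof}
Let the tip colors vary too, and consider any law proportional to $\phi(\sigma)\exp(\sum_uf_u\sigma_u)$ with real fields $f_u$. The measure $\QQ_h$ is a limit of such laws as the fields at the tips tend to $\pm\infty$, so it suffices to treat these.

Let $v$ have children $u_1,u_2$. Let $X$ be the total weight of the subtree of $u_1$ when $u_1$ is blue, divided by its weight when $u_1$ is red. Define $Y$ likewise for $u_2$. Given $\sigma_v=+1$, the children are $(+,+),(+,-),(-,+)$ with odds $2\alpha XY:X:Y$. Given $\sigma_v=-1$, they are $(-,-),(+,-),(-,+)$ with odds $2\alpha:X:Y$. Write $a_{u_i}$ for the number $a_i$ of Lemma~\ref{lem:influence}. For a child $u$ of $v$ we then have
\[
1-a_u=\PP(\sigma_u=-1\mid\sigma_v=+1)+\PP(\sigma_u=+1\mid\sigma_v=-1).
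\]
Consequently $\E[\sigma_u\mid\sigma_v]=a_u\sigma_v+\text{const}$, and $\Var(\sigma_u\mid\sigma_v)\le4(1-a_u)$.

Set $I_u=1$ on $\mathcal L_k$, and $I_v=a_{u_1}I_{u_1}+a_{u_2}I_{u_2}$ for $v=v_{k-1},\dots,v_1$. Reveal the root color, and then the colors of the children of $v_1,\dots,v_{k-1}$ in turn. When level $j$ has been revealed, the conditional mean of $m_k$ is $\sum_{u\in\mathcal L_j}I_u\sigma_u$ plus a constant. Martingale increments are orthogonal, so
\[
\Var(m_k)\le I_{v_1}^2+8\sum_u(1-a_u)I_u^2,
\]
where $u$ ranges over the children of $v_1,\dots,v_{k-1}$. Now add the inequalities \eqref{eq:contract} at these $k-1$ nodes. The sum telescopes to
\[
I_{v_1}^2+\eta\sum_u(1-a_u)I_u^2\le\sum_{u\in\mathcal L_k}I_u^2=k,
\]
which proves the bound.
\end{proof}

\begin{theorem}[\textbf{Tractability}]\label{thm:easy}
There is an absolute constant $K$ with the following property. For $1<\alpha<\alpha_c$ and every $T$, one can find in $O(N^5)$ operations a vector $h$ with
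\[
A_h\ge e^{-1}N^{-K(\alpha-1)/(\alpha_c-\alpha)}.
\]
Hence, for each such $\alpha$, the planar tree can be sampled exactly given $T$ in expected polynomial time, and an $\varepsilon$-approximation can be computed in expected time polynomial in $N$ and $1/\varepsilon$.
\end{theorem}
\begin{proof}
For $x\in\prod_k[-k,k]$, let $h_k(x)=V_k'(x_k)$. The map $x\mapsto(\E_{\QQ_{h(x)}}[m_k])_k$ is continuous and sends this box to itself. By Brouwer's theorem it has a fixed point $x$. Write $h^*=h(x)$. Convexity gives $V_k^*(h_k^*)\le h_k^*x_k-V_k(x_k)$, so for these slopes
\[
D_k(m)\le V_k(m)-V_k(x_k)-V_k'(x_k)(m-x_k)=O(\theta k^{-2})(m-x_k)^2.
\]
Since $x_k$ is the mean of $m_k$, Jensen's inequality and Lemma~\ref{lem:variance} give
\[
-\log A_{h^*}\le\sum_kO(\theta k^{-2})\Var_{\QQ_{h^*}}(m_k)=O(\theta\eta^{-1}\log N).
\]
Here $\theta\le\alpha-1$, and $\eta$ is at least a constant multiple of $\alpha_c-\alpha$.

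We need not find $h^*$ itself. By \eqref{eq:envelope}, maximizing $A_h$ is the same as minimizing the convex function $\log\overline\Lambda_h$. The point $h^*$ lies in the box $|h_k|\le V_k'(k)=O(1/k)$, which has Euclidean diameter $O(1)$. A subgradient has as its $k$th coordinate the maximizer in $V_k^*(h_k)$ minus $\E_{\QQ_h}[m_k]$. It has norm $O(N^{3/2})$ and costs $O(N^2)$ operations. The projected subgradient method therefore comes within $1$ of the minimum in $O(N^3)$ iterations \citep[Section 3.1]{Bubeck}. Proposition~\ref{prop:sampler} gives the remaining claims.
\end{proof}

\subsection{NP-hardness above $1+\sqrt2$}\label{sec:hard}

Fix a rational $\alpha>\alpha_c$, so that $2\lambda^2>1$. Constants may now depend on $\alpha$.

The \textbf{broadcast process} colors a complete binary tree from a uniformly colored root. A node of color $s$ has children $(s,s)$ with probability $\lambda$, and children $(s,-s)$ or $(-s,s)$ with probability $(1-\lambda)/2$ each. These are the odds $2\alpha:1:1$, and each child has conditional mean $\lambda s$. Put $K_1=1+16\sum_{i\ge0}(2\lambda^2)^{-i}$, which is finite and rational.

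\begin{lemma}\label{lem:broadcast}
In a broadcast process of depth $d$, let $Y$ be the sum of the colors over a set of nodes, none an ancestor of another. Then $\E[Y^2]\le K_1(2\lambda)^{2d}$, and $\PP(|Y|\ge t(2\lambda)^d)\le2e^{-t^2/(2K_1)}$ for $t>0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:broadcast}.
\end{proof}

For a graph $G$, let $u(G)$ be the least number of edges with equally colored ends in a two-coloring of its vertices. Computing $u(G)$ is NP-hard \citep{GJS}. By adding isolated vertices and taking two disjoint copies, we may assume that $G$ has $n$ vertices, that $n$ is a large power of two, and that some optimal coloring uses both colors equally often.

Let $b$ be a large integer constant, to be chosen in Lemma~\ref{lem:ranking}. Set
\[
P=n^6,\quad L=n^b=2^\ell,\quad y=(2\lambda)^\ell,\quad \rho=(2K_1y)^{-2},\quad \Delta=\frac{\rho}{2Pn^3},\quad \omega=\frac{\Delta}{4n},
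\]
and $J_s=(n^3+s)\Delta$ for $0\le s\le n^3$. Thus $J_s$ increases from $\rho/(2P)$ to $\rho/P$.

A \textbf{gadget} is a broadcast process with $PL$ bottom nodes. Its $P$ bottom subtrees of depth $\ell$ are its \textbf{blocks}. Let $Y_j$ be the sum of the $L$ bottom colors of block $j$, and let $M=\sum_jY_j$. Put $z=\E[e^{-\rho Y_1^2}]$. By symmetry, conditioning on the color of the block's root does not change $z$. Reweighting the gadget by $z^{-P}\exp(-\rho\sum_jY_j^2)$ therefore gives a probability law $\nu$. Under $\nu$, the colors down to the block roots still form a broadcast process, and the blocks are independent given their roots.

Let $p(t)=\nu(M=t)$, an even function. Multiplying generating polynomials up the tree computes $p$ to small relative error in polynomial time. So we can compute an even, rational-valued $f$ with $\log p-1\le f\le\log p$ on the support of $p$. Let $t_s\ge0$ be the largest maximizer of $f(t)+J_st^2$. The $t_s$ are nondecreasing in $s$. The next lemma shows that the maximizers $\pm t_s$ are far apart, and it is here that $2\lambda^2>1$ creates two phases.

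\begin{lemma}\label{lem:phases}
There is a constant $c>0$ such that $\omega t_0^2\ge cn^2$ for large $n$. Moreover, some $s\in\{1,\dots,n^3\}$ satisfies $t_s^2\le(1+n^{-2})t_{s-1}^2$.
\end{lemma}
\begin{proof}
Condition a block on a blue root. Before reweighting, $\E[Y_1]=y$ and $\E[Y_1^2]\le K_1y^2$. Since $1-e^{-x}\le\sqrt x$,
\[
\E[Y_1e^{-\rho Y_1^2}]\ge y-\sqrt\rho\,\E[Y_1^2]\ge y/2.
\]
As $z\le1$, the corresponding mean $\tilde y$ under $\nu$ is at least $y/2$.

Consider the event that all nodes at least $i$ generations above the block roots are blue. It has probability $\frac12\lambda^{P/2^i-1}\ge2^{-P/2^i}$. Given this event, $M$ has mean $\tilde yP\lambda^i$. Jensen's inequality gives
\[
\log\E_\nu[e^{J_0M^2}]\ge J_0(\tilde yP\lambda^i)^2-2^{-i}P\log2\ge2^{-i}P\Big(\frac{(2\lambda^2)^i}{32K_1^2}-\log2\Big).
\]
Fix a constant $i$ for which the last bracket is at least $1$. Since $M$ takes $n^{O(1)}$ values and $f\le0$, we get $J_0t_0^2\ge2^{-i}P-O(\log n)$. The first claim follows from $\omega/J_0=1/(4n^4)$.

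In particular, $1\le t_0\le t_{n^3}\le PL$. If the second claim failed, we would have $(1+n^{-2})^{n^3}\le(PL)^2$, which is false for large $n$.
\end{proof}

Fix such an $s$, and write $J=J_s$ and $\Phi=f(t_s)+Jt_s^2$. Take a broadcast process with $nPL$ bottom nodes, and view its $n$ subtrees at depth $\log_2n$ as gadgets indexed by the vertices $g$ of $G$. Let $Y=(Y_{gj})$ and $(M_g)$ be their block sums and totals. For $\omega'\ge0$, define
\begin{equation}\label{eq:Q}
Q=\rho\sum_{g,j}Y_{gj}^2-J\sum_gM_g^2+\omega\sum_{gg'\in E(G)}(M_g+M_{g'})^2+\omega'\Big(\sum_gM_g\Big)^2.
\end{equation}

\begin{lemma}\label{lem:cut}
For every $\omega'\ge0$ there is $\vartheta\in[0,1/4]$ such that
\[
\log\E[e^{-Q}]=nP\log z+n\Phi-4\omega t_s^2\big(u(G)-\vartheta\big)+O(n\log n).
\]
\end{lemma}
\begin{proof}
Each coloring of the $n$ gadget roots has probability between $e^{-O(n)}$ and $1$. Up to a factor $e^{O(n)}$, we may thus take the gadgets to be independent. The first term of $Q$ turns their law into $z^{nP}\nu^{\otimes n}$. There are $e^{O(n\log n)}$ possible vectors $(M_g)$, so $\log\E[e^{-Q}]=nP\log z+\max\Psi+O(n\log n)$, where
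\[
\Psi(x)=\sum_g\big(f(x_g)+Jx_g^2\big)-\omega\sum_{gg'\in E(G)}(x_g+x_{g'})^2-\omega'\Big(\sum_gx_g\Big)^2
\]
and each $x_g$ ranges over the support of $p$. Taking $x_g=\pm t_s$ according to a balanced optimal coloring gives $\max\Psi\ge n\Phi-4\omega t_s^2u(G)$.

For the upper bound, put $d_g=\max(t_{s-1}^2-x_g^2,0)$. If $d_g>0$, optimality of $t_{s-1}$ at $J-\Delta$ gives
\[
f(x_g)+Jx_g^2\le f(t_{s-1})+(J-\Delta)t_{s-1}^2+\Delta x_g^2\le\Phi-\Delta d_g.
\]
The bound $\Phi-\Delta d_g$ also holds when $d_g=0$. Color $g$ by the sign of $x_g$, counting $0$ as positive. At least $u(G)$ edges have ends of the same sign, and each of them satisfies
\[
(x_g+x_{g'})^2\ge4\min(x_g^2,x_{g'}^2)\ge4(t_{s-1}^2-d_g-d_{g'}).
\]
Degrees are at most $n$ and $4n\omega=\Delta$. Hence $\Psi(x)\le n\Phi-4\omega t_{s-1}^2u(G)$. We conclude using $t_{s-1}^2\ge(1-n^{-2})t_s^2$ and $u(G)\le n^2/4$.
\end{proof}

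It remains to make the level penalties in \eqref{eq:gibbs} add up to $Q$. The idea is that splitting a node into one blue and one red tip removes its color from $m_k$. By scheduling such splits, we make $m_k$ pass through a prescribed sequence of linear forms in $Y$. Two monochromatic caterpillars hold $m_k$ at each form for a prescribed number of levels.

\begin{lemma}\label{lem:ranking}
If the constant $b$ is large enough, one can construct in polynomial time a tree $T$ with $B=N/2$ and $n\le N\le n^{O(1)}$ such that, for some $\omega'\ge0$,
\[
\log\Lambda(T)=\log\big(\kappa Z(0)\big)+\log\E[e^{-Q}]+O(1).
\]
\end{lemma}
\begin{proof}
We write $\pol$ for any nonnegative quantity bounded by a power of $n$ whose exponent does not depend on $b$.

\emph{Step 1: a sum of squares.} We have
\[
P\sum_jY_{gj}^2=\sum_{j<j'}(Y_{gj}-Y_{gj'})^2+M_g^2,\qquad \frac\rho P=8n^4\omega,\qquad \frac\rho P-J=4n(n^3-s)\omega.
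\]
So the first three terms of \eqref{eq:Q} equal $\omega\sum_{\mathbf e}(\mathbf e\cdot Y)^2$, for a list of at most $5n^{17}$ vectors $\mathbf e\in\{0,\pm1\}^{nP}$ with repetitions. Replace each $\mathbf e$ by the four consecutive entries $\mathbf e,-\mathbf e,-\mathbf e,\mathbf e$. Call the new list $\mathbf e_1,\dots,\mathbf e_H$, and put
\[
\beta_i=2(H-i)+1,\qquad \mathbf r_i=\beta_i\mathbf 1+\mathbf e_i.
\]
Each coordinate of $\mathbf r_i$ is nonincreasing in $i$ and is an integer between $0$ and $R:=64n^{17}=2^{\ell'}$. Since $\beta_i$ is affine in $i$, the sign pattern gives $\sum_i\beta_i\mathbf e_i=0$. Therefore, with $\omega'=\frac\omega4\sum_i\beta_i^2$,
\begin{equation}\label{eq:sos}
Q=\frac\omega4\sum_{i=1}^H(\mathbf r_i\cdot Y)^2.
\end{equation}

\emph{Step 2: the tree.} Extend the complete tree with $nPL$ bottom nodes by $\ell'$ more generations. Each former bottom node now has $R$ descendants in the last generation. We call them its \textbf{sources} and number them $1,\dots,R$. Every source is the parent of one blue and one red tip. The root of $T$ has two children. One is the root of this complete tree, and the other joins an all-blue caterpillar to an all-red caterpillar.

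Let $\chi=y^2/L=(2\lambda^2)^\ell$ and $\tau=\lceil L\sqrt\chi\rceil$. Let $N_*$ be an odd integer within $2$ of $\big(2\theta(1-\theta)\lambda^{2\ell'}\tau/\omega\big)^{1/2}$. Split the internal nodes in the following order, always alternating between the two caterpillars.
\begin{enumerate}
\item Split the root and the node joining the caterpillars. Then split caterpillar nodes until there are $N_*$ lineages.
\item Split all nodes of the complete tree above the sources, one generation at a time.
\item Perform rounds $i=1,\dots,H$. In round $i$, first split sources so that, below each bottom node of block $(g,j)$, exactly the first $(\mathbf r_i)_{gj}$ sources remain unsplit. Then split $\tau$ caterpillar nodes.
\item Split the remaining sources.
\end{enumerate}
This schedule defines the lengths of the caterpillars. They are equal because $N_*-3+H\tau$ is even, so $B=N/2$.

Under $\QQ_0$ the caterpillar colors are forced, and together they contribute $0$ or $\pm1$ to each $m_k$ with $k\ge3$. The subtree of a source has the same weight for either color of that source. By symmetry, the complete tree down to the sources is thus colored by the broadcast process. With $\mathcal V=\sum_kV_k(m_k)\ge0$, equation \eqref{eq:gibbs} reads $\Lambda(T)=\kappa Z(0)\E[e^{-\mathcal V}]$.

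\emph{Step 3: a likely event.} Both $\omega y^2$ and its reciprocal are $\pol$. By \eqref{eq:sos} and Lemma~\ref{lem:broadcast}, $\E[Q]\le n^{K_2}$ for some $K_2$ independent of $b$. Hence $\E[e^{-Q}]\ge\exp(-n^{K_2})$.

During the $\tau$ caterpillar splits of round $i$,
\[
m_k=\lambda^{\ell'}\mathbf r_i\cdot Y+\xi_i+O(1),
\]
where $\xi_i$ is the sum of the unsplit source colors minus its conditional mean given the $nPL$ bottom nodes of the blocks. Given those nodes, $\xi_i$ is a sum of $nPL$ independent centered terms, each bounded by $2R$. We apply Hoeffding's inequality to $\xi_i$, and Lemma~\ref{lem:broadcast} to $Y_{gj}$ and to the contribution of the complete tree to $m_k$. A union bound shows that, outside an event of probability $\exp(-n^{K_2+1})$,
\begin{equation}\label{eq:good}
|m_k|\le y\,\pol,\qquad |Y_{gj}|\le y\,\pol,\qquad |\xi_i|\le\sqrt L\,\pol=y\chi^{-1/2}\pol
\end{equation}
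for all $k,g,j,i$.

\emph{Step 4: comparing $\mathcal V$ with $Q$.} Assume \eqref{eq:good}. Both $\tau y^2/N_*^2$ and its reciprocal are $\pol$. Together with the definition of $\tau$, this gives
\[
L/\tau\le\chi^{-1/2},\qquad \tau/N_*\le\chi^{-1/4}\pol.
\]
We use Lemma~\ref{lem:convex}(b) on three groups of levels.

For $k<N_*$ we have $|m_k|\le2$, so these levels contribute $O(1)$ to $\mathcal V$.

There are $L\,\pol$ levels at which a node of the complete tree, possibly a source, is split. Their total contribution is at most $Ly^2\pol/N_*^2\le\chi^{-1/2}\pol$.

All other levels are caterpillar splits within a round. At these levels $k/N_*-1$, $1/k$ and $m_k^2/k^2$ are all at most $\chi^{-1/4}\pol$. Also $m_k^2$ differs from $\lambda^{2\ell'}(\mathbf r_i\cdot Y)^2$ by at most $y^2\chi^{-1/2}\pol$. So round $i$ contributes
\[
\frac{\tau\theta(1-\theta)\lambda^{2\ell'}}{2N_*^2}(\mathbf r_i\cdot Y)^2+O(\chi^{-1/4}\pol)=\frac\omega4(\mathbf r_i\cdot Y)^2+O(\chi^{-1/4}\pol).
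\]

Summing and using \eqref{eq:sos}, we find $|\mathcal V-Q|\le O(1)+\chi^{-1/4}\pol$. Since $\chi=n^{b\log_2(2\lambda^2)}$ and $2\lambda^2>1$, a large constant $b$ makes all the terms $\chi^{-1/4}\pol$ above tend to zero. Finally, $\mathcal V$ and $Q$ are nonnegative. The event on which \eqref{eq:good} fails thus contributes at most $\exp(-n^{K_2+1})$ to either expectation, which is negligible compared with $\E[e^{-Q}]$.
\end{proof}

\begin{theorem}[\textbf{Hardness}]\label{thm:hard}
For every rational $\alpha>1+\sqrt2$ there is $\delta>0$ such that it is NP-hard to approximate $\PP_\alpha(T)$ within a factor $\exp(N^\delta)$, even when $B=N/2$. In particular, no randomized polynomial-time algorithm achieves this factor with probability $3/4$ on every tree unless $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}
\begin{proof}
Construct $T$ from $G$ by Lemma~\ref{lem:ranking}, and choose $\delta$ so that $N^\delta\le n$. The numbers $\log(\kappa Z(0))$, $nP\log z$ and $n\Phi$ can be computed within $1$ in polynomial time, and $\omega t_s^2$ can be computed exactly. By Lemmas~\ref{lem:cut} and~\ref{lem:ranking}, an approximation to $\PP_\alpha(T)$ then gives $4\omega t_s^2(u(G)-\vartheta)$ with error $O(n\log n)$. Lemma~\ref{lem:phases} shows that $\omega t_s^2\ge cn^2$. Dividing and rounding recovers $u(G)$ for all large $n$.
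\end{proof}

\section{Likelihood-based testing}\label{sec:5}

\subsection{Trees generated by the model}

On random trees, one explicit choice of slopes works for all $\alpha$. In this section we fix
\[
x=\frac{2B-N}{N},\qquad \beta=\frac{\theta(1-\theta)x}{1-\theta^2x^2},\qquad h_k=\frac\beta k.
\]

\begin{theorem}[\textbf{Typical data}]\label{thm:typical}
For every $\alpha>1$, uniformly in $B$,
\[
\E_1[\overline\Lambda_h(T)]=\E_\alpha[1/A_h(T)]=O\big(N^{\alpha/(\alpha+1)}\big).
\]
Hence, when $T\sim\PP_\alpha$, an exact sample of the planar tree given $T$ takes expected time $O(N^2)$, and an $\varepsilon$-approximation takes expected time $O(N^2/\varepsilon^2)$.
\end{theorem}
\begin{proof}
The first equality follows from \eqref{eq:envelope}. Given $T$, the coloring has law $\QQ_hW/A_h$, so $\E_\alpha[1/W\mid T]=1/A_h$. Now $W$ depends only on the arrangement $C$, which is uniform under $\PP_\alpha$. We must therefore bound $\E[\exp\sum_kD_k(m_k)]$ for a uniform arrangement.

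For any sequence $C\in\{\pm1\}^N$, put $e_k=m_k-kx$ and
\[
U(C)=\sum_{k=1}^{N-1}\Big[\log\Big(1+\frac{\theta C_{k+1}}{1+\theta C_{k+1}x}\,\frac{e_k}{k}\Big)-\beta\frac{e_k}k\Big].
\]
The logarithm equals $\log(1+\theta C_{k+1}m_k/k)-\log(1+\theta C_{k+1}x)$. By Lemma~\ref{lem:convex}(a), there is a constant $U_0=U_0(N,B,\alpha)$ such that all arrangements with $B$ blue entries satisfy
\begin{equation}\label{eq:U}
U(C)=\sum_kD_k(m_k)+U_0+O(1).
\end{equation}
The bounded term accounts for $C_1$. We will also use the identity
\begin{equation}\label{eq:id}
\frac{\theta c}{1+\theta cx}=\beta+\frac{\theta(c-x)}{1-\theta^2x^2}\qquad(c=\pm1).
\end{equation}

To find $U_0$, take the arrangement with $\lfloor kB/N\rfloor$ blue entries among the first $k$, so that $|e_k|\le2$. Lemma~\ref{lem:convex}(b) gives $V_k'(m_k)-h_k=O(\theta/k^2)$. Strong convexity then gives
\[
0\le D_k(m_k)\le\frac{(V_k'(m_k)-h_k)^2}{2\inf V_k''}=O(k^{-2}).
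\]
Expanding the logarithm and using \eqref{eq:id}, we also have
\[
U(C)=\frac{\theta}{1-\theta^2x^2}\sum_{k=1}^{N-1}\frac{e_k(e_{k+1}-e_k)}{k}+O(1).
\]
Since $e_{k+1}-e_k=C_{k+1}-x$,
\[
2e_k(e_{k+1}-e_k)=(e_{k+1}^2-e_k^2)+2x(e_{k+1}-e_k)-(1-x^2).
\]
After division by $k$, the first two terms have bounded sums, by summation by parts. Therefore
\[
U_0=-\frac{\theta(1-x^2)}{2(1-\theta^2x^2)}\log N+O(1)\ge-\frac\theta2\log N-O(1).
\]

Next let the $C_k$ be independent with mean $x$. By \eqref{eq:id}, the exponential of the $k$th summand of $U$ has conditional mean $(1+\beta e_k/k)e^{-\beta e_k/k}\le1$. Thus $e^U$ has mean at most $1$. Exactly $B$ entries are blue with probability at least $(2N)^{-1/2}$, by the standard Stirling bound at the mean of a binomial law. Given this event, the arrangement is uniform. Hence $\E[e^U]\le\sqrt{2N}$ for a uniform arrangement, and \eqref{eq:U} gives
\[
\E_\alpha[1/A_h]=O\big(N^{\theta/2}\sqrt N\big)=O(N^\lambda).
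\]
The running times follow from Proposition~\ref{prop:sampler}.
\end{proof}

\subsection{An optimal permutation test}

A randomized test $\varphi(T)\in[0,1]$ has \textbf{permutation level} $\gamma$ if, on every ranked shape, its average over permutations of the tip colors is at most $\gamma$. Its power against $\alpha$ is $\E_\alpha[\varphi]=\E_1[\varphi\Lambda]$. We combine the usual Monte Carlo permutation test \citep{Dwass} with the unbiased estimate
\[
\widehat\Lambda(T)=\overline\Lambda_h(T)\,\frac1n\sum_{i=1}^nW(\sigma^{(i)}),\qquad \sigma^{(1)},\dots,\sigma^{(n)}\overset{\text{iid}}\sim\QQ_h.
\]
Given the observed tree $T_0$, the test proceeds as follows.
\begin{enumerate}
\item Form $T_1,\dots,T_K$ by independent uniform permutations of the tip colors.
\item Compute $\widehat\Lambda_i=\widehat\Lambda(T_i)$ for $i=0,\dots,K$, using independent draws.
\item Reject if $\widehat\Lambda_0$ is among the $j=\lfloor\gamma(K+1)\rfloor$ largest values, breaking ties at random.
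\end{enumerate}

\begin{theorem}[\textbf{Optimal power}]\label{thm:test}
Let $\alpha>1$ and $\gamma,\varepsilon\in(0,1)$. There are choices $n=O(N\varepsilon^{-2})$ and $K=O(\gamma^{-1}\varepsilon^{-2})$ for which this test has permutation level $\gamma$, uses $O(N^2\gamma^{-1}\varepsilon^{-4})$ operations on every input, and has power against $\alpha$ at least $\E_\alpha[\varphi]-\varepsilon$ for every test $\varphi$ of permutation level $\gamma$. This holds for all $N$ and $B$.
\end{theorem}
\begin{proof}
Under $\PP_1$ the trees $T_0,\dots,T_K$ are independent and identically distributed given their common shape. So the level is $j/(K+1)\le\gamma$. The cost is $O(N^2+KnN)$.

Since $0<W\le1$, we have $\Var(\widehat\Lambda\mid T)\le\overline\Lambda_h^2A_h/n=\Lambda\overline\Lambda_h/n$. The Cauchy--Schwarz inequality, $\E_1[\Lambda]=1$ and Theorem~\ref{thm:typical} give
\[
\E_1|\widehat\Lambda-\Lambda|\le\big(\E_1[\overline\Lambda_h]/n\big)^{1/2}\le\varepsilon/2
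\]
for a suitable $n=O(N\varepsilon^{-2})$.

Let $\psi_i$ indicate that $\widehat\Lambda_i$ is among the $j$ largest values, and write $\Lambda_i=\Lambda(T_i)$. Given a competitor $\varphi$, put
\[
\Sigma=\sum_{i=0}^K\varphi(T_i),\qquad \varphi_i'=\varphi(T_i)\min(1,j/\Sigma).
\]
The numbers $\varphi_i'$ lie in $[0,1]$ and have sum at most $j$. Hence $\sum_i\psi_i\widehat\Lambda_i\ge\sum_i\varphi_i'\widehat\Lambda_i$. By exchangeability and unbiasedness, the power of our test is
\[
\E_1[\psi_0\Lambda_0]\ge\E_1[\psi_0\widehat\Lambda_0]-\frac\varepsilon2\ge\E_1[\varphi_0'\widehat\Lambda_0]-\frac\varepsilon2=\E_1[\varphi_0'\Lambda_0]-\frac\varepsilon2.
\]
Given $T_0$, the sum $\Sigma-\varphi(T_0)$ has mean and variance at most $\gamma K$. Also $j\ge\gamma K-1$. Thus
\[
\E_1[\min(1,j/\Sigma)\mid T_0]\ge1-\frac{\E_1[(\Sigma-j)_+\mid T_0]}{j}\ge1-\frac{2+\sqrt{\gamma K}}{j}\ge1-\frac\varepsilon2
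\]
for a suitable $K=O(\gamma^{-1}\varepsilon^{-2})$. It follows that $\E_1[\varphi_0'\Lambda_0]\ge\E_\alpha[\varphi]-\varepsilon/2$.
\end{proof}

\noindent\textbf{Remark:} The constants are uniform over bounded ranges of $\alpha$. So Theorem~\ref{thm:test} also covers alternatives that approach $1$ as $N$ grows, where differences in power matter most. To compare with the statistic $\mu=\E_1[S\mid T]$ of \citet{Zhang}, let $S$ count the same-type attachments at $v_2,\dots,v_{N-1}$. Differentiating \eqref{eq:step} gives
\[
\frac{\partial\Lambda}{\partial\theta}\Big|_{\theta=0}=2\mu-(N-2)-\E_1\Big[\sum_k\frac{C_{k+1}m_k}{k}\,\Big|\,T\Big].
\]
Thus $\mu$ is one of two terms in the score. The other adjusts for the color frequencies at each level.

\section{Discussion and Extensions}\label{sec:6}

The CRP-Tree likelihood is a tree Markov weight multiplied by convex penalties on the level sums. Below $1+\sqrt2$, those sums have variance of the same order as sums of independent colors, whatever the tree, and rejection sampling succeeds. Above $1+\sqrt2$, a balanced tree has larger fluctuations, and its ranking can encode an NP-hard problem. Trees generated by the model avoid this difficulty on average, which is enough for a nearly most powerful test.

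These results have limits. The exponent in Theorem~\ref{thm:easy} grows as $\alpha$ approaches $\alpha_c$. Theorem~\ref{thm:typical} assumes that the data were generated at the value of $\alpha$ being evaluated. The test of Theorem~\ref{thm:test} is tuned to a specified $\alpha$, although its level is valid for any choice. We have not studied numerical performance.

\subsection{Possible extensions}

We leave open the complexity at the single point $\alpha=1+\sqrt2$. It would also be useful to have guarantees for evaluating the likelihood at one $\alpha>\alpha_c$ on data generated at another. Finally, for traits with more than two states, both Lemma~\ref{lem:convex} and Lemma~\ref{lem:influence} would need replacements, and we do not know whether the threshold is still given by the Kesten--Stigum condition.

\begin{thebibliography}{99}
\bibitem[Behr et al.(2020)]{Behr} M. Behr, M. A. Ansari, A. Munk and C. Holmes. Testing for dependence on tree structures. \emph{PNAS}, 117, 2020.
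\bibitem[Bencs et al.(2026)]{Bencs} F. Bencs, B. Huang, D. Z. Lee, K. Liu and G. Regts. On zeros and algorithms for disordered systems II: The antiferromagnetic Ising model up to Kesten--Stigum. arXiv:2610.40598, 2026.
\bibitem[Bubeck(2015)]{Bubeck} S. Bubeck. Convex optimization: Algorithms and complexity. \emph{Found. Trends Mach. Learn.}, 8, 2015.
\bibitem[De Maio et al.(2015)]{DeMaio} N. De Maio, C.-H. Wu, K. M. O'Reilly and D. Wilson. New routes to phylogeography: A Bayesian structured coalescent approximation. \emph{PLoS Genet.}, 11, 2015.
\bibitem[Dwass(1957)]{Dwass} M. Dwass. Modified randomization tests for nonparametric hypotheses. \emph{Ann. Math. Statist.}, 28, 1957.
\bibitem[Evans et al.(2000)]{EKPS} W. Evans, C. Kenyon, Y. Peres and L. J. Schulman. Broadcasting on trees and the Ising model. \emph{Ann. Appl. Probab.}, 10, 2000.
\bibitem[Felsenstein(1981)]{Felsenstein} J. Felsenstein. Evolutionary trees from DNA sequences: A maximum likelihood approach. \emph{J. Mol. Evol.}, 17, 1981.
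\bibitem[Fitch(1971)]{Fitch} W. M. Fitch. Toward defining the course of evolution: Minimum change for a specific tree topology. \emph{Syst. Zool.}, 20, 1971.
\bibitem[Galanis et al.(2024)]{GKK} A. Galanis, A. Kalavasis and A. V. Kandiros. On sampling from Ising models with spectral constraints. arXiv:2407.07645, 2024.
\bibitem[Garey et al.(1976)]{GJS} M. R. Garey, D. S. Johnson and L. Stockmeyer. Some simplified NP-complete graph problems. \emph{Theoret. Comput. Sci.}, 1, 1976.
\bibitem[Kesten and Stigum(1966)]{KS} H. Kesten and B. P. Stigum. Additional limit theorems for indecomposable multidimensional Galton--Watson processes. \emph{Ann. Math. Statist.}, 37, 1966.
\bibitem[King et al.(2024)]{King} A. A. King, Q. Lin and E. L. Ionides. Exact phylodynamic likelihood via structured Markov genealogy processes. arXiv:2405.17032, 2024.
\bibitem[Koehler et al.(2022)]{KLR} F. Koehler, H. Lee and A. Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. arXiv:2202.08907, 2022.
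\bibitem[Mathews and Schmidler(2025)]{Mathews} J. Mathews and S. C. Schmidler. Importance sampling approximation of sequence evolution models with site-dependence. arXiv:2508.11461, 2025.
\bibitem[Mossel(2004)]{Mossel} E. Mossel. Phase transitions in phylogeny. \emph{Trans. Amer. Math. Soc.}, 356, 2004.
\bibitem[M\"uller et al.(2017)]{Muller} N. F. M\"uller, D. A. Rasmussen and T. Stadler. The structured coalescent and its approximations. \emph{Mol. Biol. Evol.}, 34, 2017.
\bibitem[Parker et al.(2008)]{Parker} J. Parker, A. Rambaut and O. G. Pybus. Correlating viral phenotypes with phylogeny: Accounting for phylogenetic uncertainty. \emph{Infect. Genet. Evol.}, 8, 2008.
\bibitem[Sly(2010)]{Sly} A. Sly. Computational transition at the uniqueness threshold. \emph{FOCS}, 2010.
\bibitem[Sly and Sun(2012)]{SlySun} A. Sly and N. Sun. The computational hardness of counting in two-spin models on $d$-regular graphs. \emph{FOCS}, 2012.
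\bibitem[Wang et al.(2001)]{Wang} T. H. Wang, Y. K. Donaldson, R. P. Brettle, J. E. Bell and P. Simmonds. Identification of shared populations of human immunodeficiency virus type 1 infecting microglia and tissue macrophages outside the central nervous system. \emph{J. Virol.}, 75, 2001.
\bibitem[Weitz(2006)]{Weitz} D. Weitz. Counting independent sets up to the tree threshold. \emph{STOC}, 2006.
\bibitem[Zhang et al.(2023)]{Zhang} J. Zhang, G. A. Preising, M. Schumer and J. A. Palacios. CRP-Tree: A phylogenetic association test for binary traits. arXiv:2302.09402, 2023.
\end{thebibliography}

\section{Appendix}

\subsection{Curvature of the level penalties}\label{app:convex}

We prove Lemma~\ref{lem:convex}(b). Evenness is immediate. Put $z=k/\theta$ and $d=1/\theta-1=2/(\alpha-1)$, so that $\widetilde V_k(m)=F(z-d,m)-F(z,m)$. The function
\[
G(x)=-(\log\Gamma)'''(x)=2\sum_{j\ge0}(x+j)^{-3}
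\]
satisfies $x^{-2}\le G(x)\le x^{-2}+2x^{-3}$ for $x>0$. Differentiating twice in $m$ gives
\[
V_k''(m)=\frac18\sum_\pm\int_{z-d}^zG\Big(\frac{t\pm m}2\Big)\,dt.
\]
For $|m|\le k$ we have $z\pm m\ge kd$. So in the integral, $t\pm m$ lies between $(1-1/k)(z\pm m)$ and $z\pm m$, and is at least $kd/2$. As $d$ is bounded below when $\alpha$ is bounded above, we obtain
\[
V_k''(m)=(1+r)\,\frac{\theta(1-\theta)}{2}\Big[\frac1{(k+\theta m)^2}+\frac1{(k-\theta m)^2}\Big],\qquad 0\le r=O(1/k).
\]
This gives the two bounds on $V_k''$. Integrating from $0$, where $V_k$ and $V_k'$ vanish, gives the expansions of $V_k'$ and $V_k$. \qed

\subsection{Concentration for the broadcast process}\label{app:broadcast}

We prove Lemma~\ref{lem:broadcast}. Reveal the root color and then, one node at a time from the top, the colors of each pair of children. A revealed node $u$ at depth $i$ whose children are still hidden enters the conditional mean of $Y$ with coefficient $\sum_{u'}\lambda^{\operatorname{dist}(u,u')}$. Here $u'$ ranges over the summands of $Y$ at or below $u$. None of these is an ancestor of another, so $\sum_{u'}2^{-\operatorname{dist}(u,u')}\le1$. Since $2\lambda\ge1$, the coefficient is at most $(2\lambda)^{d-i}$.

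The martingale increment at the root is therefore at most $(2\lambda)^d$ in absolute value. The increment from revealing the children of a node at depth $i$ is at most $4(2\lambda)^{d-i}$. The squares of these bounds add up to at most
\[
(2\lambda)^{2d}\Big(1+16\sum_{i\ge0}2^i(2\lambda)^{-2i}\Big)=K_1(2\lambda)^{2d}.
\]
By symmetry $\E[Y]=0$. Orthogonality of the increments gives the second moment bound, and the Azuma--Hoeffding inequality gives the tail bound. \qed

\end{document}
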